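\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Sph}{\mathbb{S}}

\title{On counting oscillations under weak without total variation convergence: a threshold at dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider probability measures on $\RR^d$ with densities $f_j$ that converge weakly to a measure with density $g$, while staying bounded away from it in total variation. Suppose that the regions where $f_j$ exceeds $g$ are smooth domains inside a fixed ball. We count the turning points of their boundaries in a uniformly random direction. The mean count is the Chern--Lashof total absolute curvature, and for $d=1$ it is the number of crossings. We prove that it is forced to diverge if and only if $d\le4$. In terms of the L\'evy--Prokhorov distance $\delta_j$, it is at least of order $1/\delta_j$ for $d\le 3$. For $d=4$ it is at least of order $\log(1/\delta_j)$, and it can be $O(\log^3(1/\delta_j))$. For $d\ge5$ it can stay arbitrarily close to its value for a convex body. The critical case rests on a new inequality for closed hypersurfaces in the unit ball of $\RR^4$: the integral of $\log^+(1/\mathrm{distance})$ is at most a constant times the total absolute curvature. It also follows that a bound on this curvature makes smooth domains in a ball precompact in $L^1$ exactly when $d\le4$.
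\end{abstract}

\section{Introduction}\label{sec:intro}

On the real line, weak convergence without total variation convergence can be detected by counting. The densities $f_j$ have to cross the limiting density $g$ more and more often \citep{bfw2025}, a fact that is useful in the study of posterior consistency. \citet{bw2026} recently took up the same problem in $\RR^d$. They showed that suitable \emph{passing sets}, which run close to the boundary of the region $\{f_j>g\}$, have diverging $(d-1)$-dimensional measure. They also showed that the most obvious count fails. In their planar example the region is a comb with $j$ teeth, and its boundary is a single closed curve for every $j$.

The teeth of a comb can nevertheless be counted. Sweep a line across the plane in a generic direction, and record the points at which it is tangent to the boundary, with the corners rounded off. Every tooth produces such \emph{turning points}. The definition makes sense in every dimension, with a hyperplane in place of the line, and for $d=1$ it returns the crossings of $f_j$ and $g$. This suggests the question studied here:
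\begin{quote}
\emph{Does weak convergence without total variation convergence force the number of turning points, averaged over directions, to diverge?}
\end{quote}

We answer it when the regions are smooth and lie in a fixed ball. The answer is yes for $d\le 4$ (Theorem~\ref{thm:diverge}) and no for $d\ge5$ (Theorem~\ref{thm:examples}). With $\delta_j$ denoting the L\'evy--Prokhorov distance to the limit, the mean count behaves as follows.
\begin{center}
\begin{tabular}{c|c|c}
dimension & every sequence & some sequence\\ \hline
$d=3$ & $\ge c/\delta_j$ & $\le C/\delta_j$\\
$d=4$ & $\ge c\log(1/\delta_j)$ & $\le C\log^3(1/\delta_j)$\\
$d\ge5$ & $\ge2$ & $\le 2+\eta$, for any prescribed $\eta>0$
\end{tabular}
\end{center}
The value $2$ is that of a convex body. The examples are smooth, satisfy $g/2\le f_j\le 3g/2$, and meet $g$ along a single embedded sphere. In dimension four we do not determine the exact power of the logarithm.

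The mean number of turning points of a hypersurface is its total absolute curvature, so the underlying geometric question is whether hypersurfaces in a ball can fill a set of positive volume while this curvature stays bounded. For $d\le3$ the curvature classically controls the area, and our lower bound is a variant of that fact. For $d\ge4$ this control is known to fail \citep{oancea2004}. Our main contribution is to show that in $\RR^4$ a logarithmic bound on the volume of neighborhoods survives the loss of the area bound (Theorem~\ref{thm:tube}), and that no such bound survives in $\RR^5$. The method also shows that in $\RR^3$ the number of connected components becomes informative again on planar sections, provided the surfaces have bounded topology (Proposition~\ref{prop:sections}).

Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:from} discusses earlier work and defines the sets to be studied. Section~\ref{sec:main} states the results and proves the lower bounds, Section~\ref{sec:examples} constructs the examples, and Section~\ref{sec:conclusion} lists what remains open.

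\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $B$ for the closed unit ball of $\RR^d$ and $\lambda_d$ for Lebesgue measure. The distance from $x$ to a set $E$ is $d_E(x)$, and $E^r:=\{x: d_E(x)<r\}$. A \emph{closed hypersurface} is a non-empty compact embedded $C^\infty$ submanifold of dimension $d-1$ without boundary, not necessarily connected. A \emph{smooth domain} is a compact $d$-dimensional submanifold of $\RR^d$ bounded by a closed hypersurface. For a unit vector $v$, the \emph{height function} is $h_v(x):=v\cdot x$. The symbol $\EE$ denotes an average over a uniformly random unit vector, orthonormal pair or orthonormal frame, according to context. Positive constants $c,C$ may change from line to line.

\subsection{Probability metrics}

The total variation distance is $d_{TV}(F,G):=\sup_A|F(A)-G(A)|$, which equals $\frac12\int|f-g|$ for measures with densities $f$ and $g$. The L\'evy--Prokhorov distance $d_w(F,G)$ is the infimum of the $r>0$ such that $F(A)\le G(A^r)+r$ and $G(A)\le F(A^r)+r$ for all Borel sets $A$. It metrizes weak convergence and is at most $d_{TV}(F,G)$. It is also at most $r$ if some coupling of $F$ and $G$ moves no point by more than $r$.

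\subsection{Total absolute curvature}

A \emph{turning point} of a closed hypersurface $X$ in direction $v$ is a critical point of $h_v|_X$. When $d=1$, every point of $X$ is a turning point. Let $n_X(v)$ be the number of turning points, and put
\[
\tau(X):=\EE\, n_X(v).
\]
For $d\ge2$, the area formula for the Gauss map gives
\begin{equation}\label{eq:gauss}
\tau(X)=\frac{2}{\operatorname{area}(\Sph^{d-1})}\int_X|K|,
\end{equation}
where $K$ is the product of the principal curvatures. The integral is the volume of the Gauss image, counted with multiplicity. Thus $\tau$ is the total absolute curvature of \citet{chern1957}. Every component of $X$ contributes at least $2$, and the boundary of a smooth convex body has $\tau=2$. Similarities preserve $\tau$.

\subsection{Barcodes of height functions}

We write $H(Y)$ for the direct sum, over all degrees, of the singular homology groups of $Y$ with coefficients in $\FF_2$. We put $b(Y):=\dim H(Y)$, and $b_0(Y)$ is the number of components. Given a closed hypersurface $X\subset B$ and open sets $U\subseteq V\subseteq\RR^d$, let
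\[
\rho(U,V):=\operatorname{rank}\bigl(H(X\cap U)\to H(X\cap V)\bigr).
\]
These ranks can be computed with a fixed countable family of chains, and so they are Borel functions of the parameters of the polyhedral sets used below.

We need the following standard facts \citep[see][]{prsz2020}. For almost every $v$, the function $h_v|_X$ is Morse. It then has a \emph{barcode}: a family of at most $n_X(v)$ intervals, called bars, such that for $s\le t$,
\begin{equation}\label{eq:bars}
\rho(\{h_v<s\},\{h_v<t\})=\#\{\text{bars containing }[s,t]\}.
\end{equation}
Each bar has the form $(\alpha,\omega]$ or $(\alpha,\infty)$ with $\alpha,\omega\in[-1,1]$, and exactly $b(X)$ bars are unbounded. The collection of these barcodes is the persistent homology transform of \citet{turner2014}.

Let $N_X(v,r)$ be the number of bars of length at least $r$, and let $N_X(r):=\EE N_X(v,r)$. This is non-increasing in $r$, and
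\begin{equation}\label{eq:N}
1\le b(X)\le N_X(r)\le\tau(X).
\end{equation}
Since $\int_0^1N_X(v,r)\,dr$ is the sum of the lengths of the bars, each truncated at $1$, formula \eqref{eq:bars} also gives
\begin{equation}\label{eq:pers}
\int_0^1N_X(r)\,dr\le \EE\int_{-1}^2 b(X\cap\{h_v<q\})\,dq.
\end{equation}

\section{From crossings to turning points}\label{sec:from}

The role of boundary neighborhoods in upgrading weak convergence goes back at least to \citet{bt1967}. For our purposes, the issue is whether $\tau(X)$ controls $\lambda_d(X^r)$. The general estimates for this volume use more information. Those based on Vitushkin's variations \citep{yomdin2004} involve the components of affine sections of every dimension. Those of \citet{lotz2015} and \citet{lezeau2026} involve the Gauss map degrees of all such sections. Both require control of the intersections with lines, and hence of the area of $X$.

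\subsection{The classical case: area}

For $X\subset B$, the length or area of $X$ is at most $\int_X|K|$ when $d=2$ \citep{fary1950} and when $d=3$ \citep{bz1988}. \citet{oancea2004} showed that no inequality of this kind holds for $d\ge4$. His example, suggested by Schlenker, is a corrugated graph whose normals stay close to one great circle, so that the corrugations add much area and little curvature. Their amplitude tends to zero, however, and the hypersurfaces accumulate only on a null set. The example therefore does not decide our question in any dimension. We borrow its mechanism in Section~\ref{sec:examples}, where it is used at all scales at once.

\subsection{The sets to be counted}

\citet{bw2026} assume that the total variation distance is attained on a closed set $A$, and define the passing sets as $P_t:=\{x:d_A(x)=t\}$ for $t>0$. Tangencies call for a smooth version of this assumption.

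\begin{definition}
A pair $(F,G)$ is \emph{smoothly TV-regular} if $d_{TV}(F,G)=F(A)-G(A)$ for some smooth domain $A$. We call such an $A$ an \emph{excess domain}, and $\partial A$ its \emph{crossing set}.
\end{definition}

For example, suppose that $f-g$ is smooth, has $0$ as a regular value, and is negative outside a ball. Then $\{f\ge g\}$ is an excess domain, with crossing set $\{f=g\}$. The next observation links our count to the objects studied earlier.

\begin{proposition}
Let $A$ be a smooth domain. For all sufficiently small $t>0$, the passing set $P_t$ is a closed hypersurface with $n_{P_t}(v)=n_{\partial A}(v)$ for every $v$. If $d=1$, then $\tau(\partial A)$ is twice the number of intervals making up $A$.
\end{proposition}

\begin{proof}
Let $\nu$ be the outer unit normal. For small $t$, the map $x\mapsto x+t\nu(x)$ is a diffeomorphism from $\partial A$ onto $P_t$. The differential of $\nu$ is tangential, so the tangent hyperplanes at corresponding points are parallel. The last claim is immediate.
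\end{proof}

\section{Main results}\label{sec:main}

The first two theorems answer the question of the Introduction. By scaling, $B$ may be replaced in both by any fixed ball.

\begin{theorem}\label{thm:diverge}
Let $d\le4$, and let $G,F_1,F_2,\dots$ be probability measures on $\RR^d$ with densities. Assume that each pair $(F_j,G)$ is smoothly TV-regular, with an excess domain $A_j\subset B$ and crossing set $\Sigma_j$. Assume also that
\begin{enumerate}
\item[(i)] $d_{TV}(F_j,G)\ge\varepsilon$ for some $\varepsilon>0$ and all $j$;
\item[(ii)] $\delta_j:=d_w(F_j,G)\to0$.
\end{enumerate}
Then there is $c=c(G,\varepsilon)>0$ such that, for all large $j$,
\[
\tau(\Sigma_j)\ge\begin{cases}c/\delta_j,& d\le3,\\ c\log(1/\delta_j),& d=4.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:examples}
Let $d\ge3$, let $\eta>0$, and let $g$ be a smooth positive probability density on $\RR^d$. There are smooth probability densities $f_j$, with $g/2\le f_j\le3g/2$, for which (i) and (ii) hold, each $A_j:=\{f_j\ge g\}$ is a smooth domain in $B$ diffeomorphic to a ball, and $\Sigma_j:=\partial A_j=\{f_j=g\}$ satisfies
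\[
\tau(\Sigma_j)\le\begin{cases}C/\delta_j,&d=3,\\ C\log^3(1/\delta_j),&d=4,\\ 2+\eta,&d\ge5.\end{cases}
\]
The constants $\varepsilon$ and $C$ depend on $d$, $g$ and $\eta$, but not on $j$.
\end{theorem}

Theorem~\ref{thm:examples} is proved in Section~\ref{sec:examples}. Theorem~\ref{thm:diverge} follows from a purely geometric statement.

\begin{theorem}\label{thm:tube}
There is an absolute constant $C$ such that the following holds for every closed hypersurface $\Sigma\subset B\subset\RR^d$. If $d\le3$, then $\lambda_d(\Sigma^r)\le Cr\,\tau(\Sigma)$ for $0<r\le1$. If $d=4$, then
\begin{equation}\label{eq:log}
\int_{\RR^4}\log^+\frac1{d_\Sigma(x)}\,dx=\int_0^1\lambda_4(\Sigma^r)\,\frac{dr}r\le C\,\tau(\Sigma).
\end{equation}
In particular, $\lambda_4(\Sigma^r)\le C\tau(\Sigma)/\log(1/r)$ for $0<r<1$.
\end{theorem}

The proof has three steps. First, the long bars of height functions control the homology of a hypersurface inside thin tubes. Second, a surface in $\RR^3$ with a large $r$-neighborhood has much homology in such tubes, and hence many bars of length at least $r$. Third, for the hyperplane sections of $\Sigma\subset\RR^4$, the truncated lengths of all bars add up on average to at most $C\tau(\Sigma)$. The different scales thus draw on one common bound, which produces the logarithm. All constants in the three lemmas below are absolute.

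\subsection{From half-spaces to tubes}

In this subsection $d\ge2$, $X\subset B$ is a closed hypersurface, and $(u,v)$ is a uniformly random orthonormal pair. We begin with the \emph{wedges}
\[
W_{p,q}:=\{h_u<p\}\cup\{h_v<q\}.
\]
A wedge is swept out by a rotating half-space, much as in Lefschetz's method of pencils. The use of Mayer--Vietoris sequences to count only long-lived classes follows the approach of \citet{bppss2022}.

\begin{lemma}\label{lem:wedge}
For $0<r\le1$,
\[
\EE\int_{[-10,10]^2}\rho(W_{p,q},W_{p+3r,q+3r})\,dp\,dq\le CN_X(r).
\]
\end{lemma}

\begin{proof}
Fix $u,v,p,q$, put $J:=\lceil22/r\rceil$, and define
\[
a_i:=\Bigl(1-\frac iJ\Bigr)(h_u-p)+\frac iJ(h_v-q),\qquad 0\le i\le J.
\]
Let $U_i(t):=X\cap\{a_i<t\}$ and $V_i(t):=U_{i-1}(t)\cap U_i(t)$. The union of the $U_i(t)$ is $W(t):=X\cap W_{p+t,q+t}$. Since $|a_i-a_{i-1}|\le r$ on $B$,
\begin{equation}\label{eq:nest}
U_{i-1}(t)\cup U_i(t)\subseteq V_i(t+r).
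\end{equation}
For each $x$, the sequence $a_i(x)$ is monotone in $i$. Hence the indices $i$ for which $U_i(t)$ contains a given singular simplex form an interval. It follows, simplex by simplex, that the sequence of singular chain complexes
\[
0\to\bigoplus_{i=1}^JC_*(V_i(t))\to\bigoplus_{i=0}^JC_*(U_i(t))\to\sum_{i=0}^JC_*(U_i(t))\to0
\]
is exact, where a chain in $V_i(t)$ is sent to its two copies in $U_{i-1}(t)$ and $U_i(t)$. The last complex computes $H(W(t))$, because the cover is open. We obtain an exact sequence, natural in $t$,
\begin{equation}\label{eq:exact}
\bigoplus_iH(U_i(t))\to H(W(t))\xrightarrow{\ \partial\ }\bigoplus_iH(V_i(t))\to\bigoplus_iH(U_i(t)).
\end{equation}
Let $\rho_i(s,t)$ be the rank of $H(U_i(s))\to H(U_i(t))$, and set
\[
D_i:=\rho_i(0,r)-\rho_i(0,2r),\qquad E_i:=\rho_i(2r,3r)-\rho_i(r,3r).
\]
We claim that
\begin{equation}\label{eq:pencil}
\operatorname{rank}\bigl(H(W(0))\to H(W(3r))\bigr)\le\rho_0(2r,3r)+\sum_{i=1}^J(D_i+E_i).
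\end{equation}

\emph{Removing the boundary term.} Let $L_i(t)$ be the kernel of $H(U_i(0))\to H(U_i(t))$. Then $L_i(r)$ has codimension $D_i$ in $L_i(2r)$. So there is a linear map $\pi_i:H(U_i(0))\to\FF_2^{D_i}$ with $\ker\pi_i\cap L_i(2r)=L_i(r)$.

For $\omega\in H(W(0))$, write $\partial\omega=(\xi_1,\dots,\xi_J)$. Let $\zeta_i$ be the image of $\xi_i$ in $H(U_i(0))$, and put $\zeta_0:=0$. By exactness, the image of $\xi_i$ in $H(U_{i-1}(0))$ is $\zeta_{i-1}$. The conditions $\pi_i\zeta_i=0$, for $1\le i\le J$, define a subspace $Z\subseteq H(W(0))$ of codimension at most $\sum_iD_i$.

Take $\omega\in Z$ and suppose that $\zeta_{i-1}\in L_{i-1}(r)$, as is the case for $i=1$. Then $\xi_i$ vanishes in $U_{i-1}(r)$, and by \eqref{eq:nest} it vanishes in $V_i(2r)$. Hence $\zeta_i\in L_i(2r)$, and $\pi_i\zeta_i=0$ improves this to $\zeta_i\in L_i(r)$. By induction, every $\xi_i$ vanishes in $V_i(2r)$. By \eqref{eq:exact}, the image of $\omega$ in $H(W(2r))$ comes from $\bigoplus_iH(U_i(2r))$.

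\emph{Counting the remaining classes.} Let $I_i(t)$ be the image of $H(U_i(t))$ in $H(W(3r))$. We have shown that $Z$ maps into $\sum_iI_i(2r)$. By \eqref{eq:nest}, $I_i(r)\subseteq I_{i-1}(2r)$. Factoring through $H(U_i(3r))$ shows that $I_i(r)$ has codimension at most $E_i$ in $I_i(2r)$. Adding the spaces one at a time gives $\dim\sum_iI_i(2r)\le\rho_0(2r,3r)+\sum_{i\ge1}E_i$, which proves \eqref{eq:pencil}.

\emph{Averaging.} Let $(p,q)$ be uniform on $[-10,10]^2$ and independent of $(u,v)$. Then $a_i=\mu_ih_{w_i}-c_i$, where $\mu_i\in(0,1]$ is deterministic, $w_i$ is uniform on the sphere, and $c_i$ is independent of $w_i$ with density at most $1/10$. By \eqref{eq:bars}, $D_i$ counts bars of $a_i$ that have length at least $r$ and right endpoint in $[r,2r)$. Likewise, $E_i$ counts bars that have length at least $r$ and left endpoint in $[r,2r)$. All these come from bars of $h_{w_i}$ of length at least $r$. Given $w_i$, a specified endpoint falls in $[r,2r)$ with probability at most $r/10$. Thus $D_i+E_i$ has mean at most $rN_X(r)/5$. Finally, $\rho_0(2r,3r)\le N_X(u,r)$ and $J\le23/r$.
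\end{proof}

For $y\in\RR^2$, define the tube $T(y,r):=\{|h_u-y_1|<r,\ |h_v-y_2|<r\}$.

\begin{lemma}\label{lem:tubes}
For $0<r\le1$,
\[
\EE\int_{\RR^2}\rho\bigl(T(y,r),T(y,25r)\bigr)\,dy\le CN_X(r).
\]
\end{lemma}

\begin{proof}
We identify a planar region whose sides are parallel to the axes with its preimage under $(h_u,h_v)$. Let $U[s]$ be the region obtained by moving each side of $U$ outward by $s$, and put $\rho_s(U):=\rho(U,U[s])$. In each of the following cases, this operation commutes with the union and intersection of $U$ and $V$.
\begin{center}
\begin{tabular}{c|c|c|c}
$U$ and $V$ & $U\cap V$ & $U\cup V$ & $s$\\ \hline
half-planes & quadrant & wedge & $3r$\\
half-planes & strip & plane & $6r$\\
quadrants & half-strip & half-plane & $6r$\\
half-strips & square & strip & $12r$
\end{tabular}
\end{center}
In each case we have
\begin{equation}\label{eq:mv}
\rho_{2s}(U\cap V)\le\rho_s(U)+\rho_s(V)+\rho_s\bigl((U\cup V)[s]\bigr).
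\end{equation}
Indeed, the classes of $X\cap U\cap V$ that vanish in both $X\cap U[s]$ and $X\cap V[s]$ form a subspace of codimension at most $\rho_s(U)+\rho_s(V)$. Their images in $X\cap(U\cap V)[s]$ are Mayer--Vietoris boundaries of classes of $X\cap(U\cup V)[s]$. By naturality, their images in $X\cap(U\cap V)[2s]$ span a space of dimension at most the last term of \eqref{eq:mv}.

Apply \eqref{eq:mv} to the rows of the table from bottom to top. This bounds $\rho_{24r}(T(y,r))$ by a fixed number of terms of three kinds. The whole plane contributes $b(X)$. A half-plane contributes at most $N_X(w,r)$ for some $w\in\{\pm u,\pm v\}$. The remaining terms are $\rho_{3r}(W)$ for four wedges $W$ with vertices $y+(\pm4r,\pm4r)$. The tube misses $X$ unless $y\in[-2,2]^2$, and each pair $(\pm u,\pm v)$ is uniformly distributed. The claim now follows from \eqref{eq:N} and Lemma~\ref{lem:wedge}.
\end{proof}

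\subsection{Surfaces in three dimensions}

The next lemma is a version of the classical area bound in which only bars of length at least $r$ are counted. Its proof builds a ladder out of paths on the surface. The loops of the ladder are homologically independent, because other paths, pushed off the surface, pass between the rungs.

\begin{lemma}\label{lem:ladder}
For every closed surface $S\subset B\subset\RR^3$ and $0<r\le2$,
\[
\lambda_3(S^r)\le Cr\,N_S(r).
\]
\end{lemma}

\begin{proof}
Since $N_S\ge1$, we may assume $r\le1/2000$. Put $R:=1000r$. Fix an orthonormal frame $e_1,e_2,e_3$, with coordinates $x_1,x_2,x_3$, and define
\begin{align*}
T_i(y,s)&:=\{x:|x_k-y_k|<s\text{ for both }k\ne i\},\\
\beta_i(y,s)&:=\rho\bigl(T_i(y,s),T_i(y,25s)\bigr),
\end{align*}
where the ranks refer to $X=S$. Neither depends on $y_i$. Call $y\in\RR^3$ \emph{$i$-good} if $S\cap T_i(y,25r)$ contains a path from $\{x_i<y_i-50R\}$ to $\{x_i>y_i+50R\}$. Call $y$ \emph{good} if it is both $2$-good and $3$-good. These are open conditions.

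\emph{Points that are not good.} Fix $i\in\{2,3\}$ and a line parallel to $e_i$. For $y$ on this line, at most $\beta_i(y,r)$ components of $S\cap T_i(y,25r)$ meet $T_i(y,r)$, and they do not depend on $y$. If $y\in S^r$, one of them contains a point within distance $r$ of $y$. This component is path-connected. So $y$ is $i$-good unless $y_i$ is within $50R$ of the infimum or the supremum of $x_i$ on the component. Consequently, the points of $S^r$ on the line that are not $i$-good have measure at most
\begin{equation}\label{eq:bad}
200R\,\beta_i(y,r).
\end{equation}

\emph{Good points.} We show that the good points on the line $y+\RR e_1$ have measure at most
\begin{equation}\label{eq:good}
200r\bigl[\beta_1(y+Re_2,25r)+\beta_1(y-Re_2,25r)+\beta_1(y,2R)\bigr].
\end{equation}
Translate the coordinates so that $y=0$, and assume that the line contains a good point. The good points on it form a bounded set. Choose a maximal family of them at mutual distances at least $50r$, with first coordinates $s_0<\dots<s_{M-1}$, and put $k:=\lfloor(M-1)/2\rfloor$. The good points have measure at most $100rM\le200r(k+1)$. It therefore suffices to bound $k+1$ by the bracket in \eqref{eq:good}.

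For $0\le i\le k$, the point $s_{2i}e_1$ is $2$-good. Hence there is a path $\gamma_i$, which we call a rung, in $S\cap T_2(s_{2i}e_1,25r)\cap\{|x_2|\le R\}$ from a point $P_i^-$ with $x_2=-R$ to a point $P_i^+$ with $x_2=R$. Note that $P_i^\pm\in T_1(\pm Re_2,25r)$.

Let $Z$ be the space of all $\alpha\in\FF_2^{k+1}$ such that, for both signs, the $0$-cycle $\sum_i\alpha_iP_i^\pm$ bounds in $S\cap T_1(\pm Re_2,625r)$. Then
\begin{equation}\label{eq:dimZ}
\dim Z\ge k+1-\beta_1(Re_2,25r)-\beta_1(-Re_2,25r).
\end{equation}
Choose bounding $1$-chains for a basis of $Z$, extend linearly, and add them to $\sum_i\alpha_i\gamma_i$. This gives $1$-cycles $\Gamma(\alpha)$ in $S\cap T_1(0,2R)$ that depend linearly on $\alpha\in Z$. The added chains lie in $\{|x_2|>375r\}$.

Suppose that $\Gamma(\alpha)$ bounds in $S\cap T_1(0,50R)$, and fix $0\le l<k$. The point $s_{2l+1}e_1$ is $3$-good. So the vertical tube $T':=T_3(s_{2l+1}e_1,25r)$ contains a path on $S$ from $\{x_3<-50R\}$ to $\{x_3>50R\}$. Push this path slightly along a unit normal field of $S$. It becomes disjoint from $S$, stays in $T'$, and keeps its ends in the same two half-spaces. Prolong it to infinity by two vertical rays. The resulting curve misses $S\cap T_1(0,50R)$, so its linking number with $\Gamma(\alpha)$ is zero modulo $2$.

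On the other hand, $T'$ is convex and misses all the rungs and added chains. We can thus straighten the curve to the axis of $T'$ without changing the linking number. That number is then the intersection number of $\Gamma(\alpha)$ with the half-plane $\{x_2=0,\ x_1<s_{2l+1}\}$. Each of $\gamma_0,\dots,\gamma_l$ contributes $1$ modulo $2$, while the other rungs and the added chains miss the half-plane. Hence
\[
\alpha_0+\dots+\alpha_l=0\qquad\text{for }0\le l<k.
\]
The same holds for $l=k$, because $\sum_i\alpha_iP_i^+$ is a boundary. So $\alpha=0$. We conclude that $\dim Z\le\beta_1(0,2R)$, which with \eqref{eq:dimZ} proves \eqref{eq:good}.

\emph{Averaging.} Integrate \eqref{eq:bad} and \eqref{eq:good} over the corresponding families of parallel lines, and average over the frame. By Lemma~\ref{lem:tubes},
\[
\lambda_3(S^r)\le Cr\bigl[N_S(r)+N_S(25r)+N_S(2000r)\bigr]\le Cr\,N_S(r).\qedhere
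\]
\end{proof}

\subsection{The critical dimension}

We now pass from $\RR^3$ to $\RR^4$ by slicing.

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
Write $\tau=\tau(\Sigma)$, and recall that $\Sigma$ has at most $\tau/2$ components. The case $d=1$ is trivial. For $d=2$, the $r$-neighborhood of a closed curve of length $L$ has area at most $C(rL+r^2)$, and the total length is at most $\int_\Sigma|K|=\pi\tau$ by F\'ary's inequality. For $d=3$, use Lemma~\ref{lem:ladder} and \eqref{eq:N}. Let $d=4$. The equality in \eqref{eq:log} is Tonelli's theorem.

\emph{Bars of hyperplane sections.} For almost every $(u,p)$, the section $S_{u,p}:=\Sigma\cap\{h_u=p\}$ is either empty or a closed surface in the unit ball of the hyperplane, centered at $pu$. Set $N_\emptyset:=0$. We claim that
\begin{equation}\label{eq:slices}
\EE\int_{-1}^1\int_0^1N_{S_{u,p}}(r)\,dr\,dp\le C\tau.
\end{equation}
Apply Lemma~\ref{lem:wedge} to $X=\Sigma$. Cycles have compact support, so $\rho(W_{p-3r,q-3r},W_{p,q})$ increases to $b(\Sigma\cap W_{p,q})$ as $r\downarrow0$. Monotone convergence and \eqref{eq:N} give
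\[
\EE\int_{[-2,2]^2}b(\Sigma\cap W_{p,q})\,dp\,dq\le C\tau.
\]
Put $Y:=\Sigma\cap\{h_v<q\}$, $Y_-:=Y\cap\{h_u<p\}$ and $Y_+:=Y\cap\{h_u>p\}$. By \eqref{eq:bars} we have $b(Y)\le n_\Sigma(v)$, and the Mayer--Vietoris sequence gives
\[
b(Y_-)\le n_\Sigma(u)+n_\Sigma(v)+b(\Sigma\cap W_{p,q}).
\]
The same holds for $Y_+$, with $(-u,-p)$ in place of $(u,p)$. If $p$ is a regular value of $h_u|_\Sigma$, then $Y\cap\{h_u=p\}$ has a collar on both sides in $Y$. Another Mayer--Vietoris sequence then yields
\[
b(S_{u,p}\cap\{h_v<q\})\le b(Y_-)+b(Y_+)+b(Y).
\]
The integral of the left side over $(p,q)\in[-2,2]^2$ therefore has mean at most $C\tau$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. Thus \eqref{eq:pers}, applied to each section, proves \eqref{eq:slices}.

\emph{Neighborhoods of hyperplane sections.} Fix $0<r\le1$. The components of $\Sigma$ of diameter at most $2r$ contribute at most $C\tau r^4$ to $\lambda_4(\Sigma^r)$. Let $\Omega$ be the $r$-neighborhood of the other components. If $x\in\Omega$, there are points $y,y'$ with $|x-y|<r$ and $|y-y'|=r$, joined by a path on $\Sigma$ that stays within distance $r$ of $y$. Every hyperplane separating $y$ from $y'$ meets this path. Hence
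\[
\EE\int_{-1}^11_{\{d_{S_{u,p}}(x)<2r\}}\,dp\ge\EE|u\cdot(y-y')|=cr.
\]
The $2r$-neighborhood of $S_{u,p}$ in $\RR^4$ lies in the product of its $2r$-neighborhood in the hyperplane with an interval of length $4r$. By Lemma~\ref{lem:ladder}, its volume is at most $Cr^2N_{S_{u,p}}(r)$. Integrating the last display over $x\in\Omega$, we obtain
\[
\frac{\lambda_4(\Sigma^r)}r\le C\tau r^3+C\,\EE\int_{-1}^1N_{S_{u,p}}(r)\,dp.
\]
Integration in $r$ and \eqref{eq:slices} prove \eqref{eq:log}. The final assertion follows because $\lambda_4(\Sigma^r)$ is non-decreasing in $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
We use the shell estimate of \citet{bw2026}. With $r:=2\delta_j$,
\[
\varepsilon\le F_j(A_j)-G(A_j)\le G(A_j^r\setminus A_j)+r\le G(\Sigma_j^r)+r.
\]
Choose $M$ with $G(\{g>M\})\le\varepsilon/2$. As soon as $r\le\varepsilon/4$, we get
\begin{equation}\label{eq:shell}
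\lambda_d\bigl(\Sigma_j^{2\delta_j}\bigr)\ge\frac{\varepsilon}{4M}.
\end{equation}
Both bounds now follow from Theorem~\ref{thm:tube}.
\end{proof}

The proof uses only that $F_j(A_j)-G(A_j)\ge\varepsilon$. If the regions $\{f_j>g\}$ are irregular or unbounded, the conclusion therefore still applies to any smooth domains in a fixed ball that capture a fixed amount of the discrepancy.

\subsection{Connected components of planar sections}

Lemma~\ref{lem:ladder} also restores the count of components in $\RR^3$. The crossing sets may all be spheres, just as the boundary of the comb is always a circle, but then their planar sections have to fragment.

\begin{proposition}\label{prop:sections}
Under the assumptions of Theorem~\ref{thm:diverge} with $d=3$, there are $c,C>0$ such that, for all large $j$,
\[
\kappa_j:=\EE\int_{-1}^1b_0(\Sigma_j\cap\{h_v=t\})\,dt\ \ge\ c\log\frac1{\delta_j\,b(\Sigma_j)}-C.
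\]
In particular, $\kappa_j\to\infty$ whenever $b(\Sigma_j)=o(1/\delta_j)$.
\end{proposition}

\begin{proof}
Write $S=\Sigma_j$, and let $t$ be a regular value of $h_v|_S$. The number of bounded bars containing $t$ is the dimension of the kernel of $H(S\cap\{h_v<t\})\to H(S)$. By Mayer--Vietoris, this is at most $b(S\cap\{h_v=t\})$, which is twice the number of circles in the section. Integrating in $t$ and averaging gives $\int_0^\infty(N_S(r)-b(S))\,dr\le2\kappa_j$. By Lemma~\ref{lem:ladder},
\[
\int_0^{1/b(S)}\lambda_3(S^r)\,\frac{dr}r\le C(2\kappa_j+1).
\]
It remains to use \eqref{eq:shell} for $r\ge2\delta_j$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

We now prove Theorem~\ref{thm:examples}. Put $m:=d-2\ge1$, and write points of $\RR^d$ as $(x,z)\in\RR^2\times\RR^m$. Away from a convex cap, our hypersurface meets each plane $\{z=\text{constant}\}$ in a simple closed curve. As $|z|$ decreases, this curve runs through the successive approximations of a Peano-type curve. The step at scale $\ell$ involves about $\ell^{-2}$ small deformations, and we shall see that each costs about $\ell^m$ in curvature. The two powers balance when $d=4$.

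\emph{The curves.} A \emph{tile} is a square with a smooth simple arc that joins the midpoints of two sides, is a perpendicular segment near each end, and otherwise lies in the interior. Fix one \emph{straight} tile, joining the left side to the right, and one \emph{bent} tile, joining the left side to the top. All tiles below are similar copies of these two.

Divide each of the two tiles into $5\times5$ cells, labeled by column and row, with cell $11$ at the bottom left. Visit the cells in the following order:
\begin{center}\small
\begin{tabular}{ll}
straight:&13 12 11 21 22 23 24 14 15 25 35 34 33 32 31 41 51 52 42 43 44 45 55 54 53,\\
bent:&13 14 15 25 24 23 22 12 11 21 31 41 51 52 42 32 33 34 44 43 53 54 55 45 35.
\end{tabular}
\end{center}
Each cell occurs once, and consecutive cells share a side. Placing the appropriate tile in each cell produces a smooth simple arc that agrees with the original one near its ends. By the smooth Schoenflies theorem, the two arcs are related by a smooth ambient isotopy supported in a compact subset of the open square. Fix one such isotopy for each of the two tiles, stationary near its initial and final times.

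Let $\Gamma_0$ be the simple closed curve formed by four bent tiles around the center of $[-1,1]^2$. Refining $k$ times gives a smooth simple closed curve $\Gamma_k$ made of $4\cdot25^k$ tiles of side $5^{-k}$. \emph{Stage $k$} is the isotopy from $\Gamma_k$ to $\Gamma_{k+1}$ obtained by running scaled copies of the two model isotopies in all tiles simultaneously. \emph{Stage $-1$} is a fixed ambient isotopy from the unit circle to $\Gamma_0$, also stationary near its ends.

\emph{The domains.} Fix $j\ge1$ and durations $w_{-1},\dots,w_{j-1}>0$, and put $s_*:=1+\sum_kw_k$. Define diffeomorphisms $\Phi_s$ of the plane as follows. For $s\ge s_*$, let $\Phi_s$ be the identity. As $s$ decreases from $s_*$ to $1$, run the stages $-1,\dots,j-1$ in order, with time rescaled linearly so that stage $k$ lasts $w_k$. For $s\le1$, let $\Phi_s:=\Phi_1$.

Take a smooth concave function $\psi$ on $\RR$ with $\psi=1$ on $(-\infty,0]$ and $\psi(1)=0$. Then $\{(x,z):|x|^2\le\psi(|z|-s_*)\}$ is a smooth convex body. Let $A_j$ be its image under the diffeomorphism $(x,z)\mapsto(\Phi_{|z|}(x),z)$, and put $\Sigma_j:=\partial A_j$. Thus $A_j$ is diffeomorphic to a ball, and
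\[
\Sigma_j\cap\{|z|\le1\}=\Gamma_j\times\{|z|\le1\}.
\]
In particular, $\Sigma_j$ comes within $\sqrt2\,5^{-j}$ of every point of $Q:=[-1,1]^2\times\{|z|\le1\}$.

\begin{proposition}\label{prop:cost}
There is $C=C(d)$ such that
\[
\tau(\Sigma_j)\le2+C\sum_{k=-1}^{j-1}25^k\Bigl(\frac{5^{-k}}{w_k}\Bigr)^m.
\]
\end{proposition}

\begin{proof}
We use \eqref{eq:gauss}. On $\{|z|\le1\}$ we have $K=0$. The part in $\{|z|\ge s_*\}$ lies on a convex hypersurface and contributes at most $2$. In between, $\Sigma_j$ is parametrized by $(\gamma(\theta,s),s\omega)$, where $\gamma(\cdot,s)$ parametrizes the moving curve and $\omega\in\Sph^{m-1}$. Let $\nu(\theta,s)$ be the unit normal of the curve, and let $V:=\nu\cdot\partial_s\gamma$ be its normal velocity. Then
\begin{equation}\label{eq:normal}
(\theta,s,\omega)\mapsto(\nu,-V\omega)\in\Sph^1\times\RR^m
\end{equation}
is a normal vector field to $\Sigma_j$. The Gauss map is its radial projection to $\Sph^{d-1}$, and radial projection is $1$-Lipschitz outside the open unit ball. It thus suffices to bound the $(m+1)$-dimensional volume swept by \eqref{eq:normal}, counted with multiplicity.

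For each model isotopy this volume is a finite constant. In a tile of side $\ell$, with duration $w$, the normal $\nu$ is unchanged up to an isometry, while $V$ is multiplied by $\ell/w$. This dilates the factor $\RR^m$, and so multiplies the volume by $(\ell/w)^m$. The same scaling in time applies to stage $-1$. Summing over tiles and stages proves the claim.
\end{proof}

\begin{proposition}\label{prop:densities}
Let $g$ be a smooth positive probability density. There is $\varepsilon>0$ such that, for every $j\ge1$ and all durations, some smooth probability density $f_j$ satisfies $g/2\le f_j\le3g/2$, $\{f_j\ge g\}=A_j$, $\{f_j=g\}=\Sigma_j$, and
\[
d_{TV}(F_j,G)\ge\varepsilon,\qquad d_w(F_j,G)\le3\cdot5^{-j}.
\]
\end{proposition}

\begin{proof}
In the interior of each model tile, place two translates of one small, non-zero, smooth bump function with values in $[0,1]$, supported on opposite sides of the arc. Copy them to all tiles of $\Gamma_j$, keeping their height. Give them the sign $+$ inside $\Gamma_j$ and the sign $-$ outside, and call the sum $\phi_j$. Then $\phi_j$ has integral zero on every tile, and $\int|\phi_j|$ is a positive constant independent of $j$. Let $\chi$ be a non-zero smooth bump function with values in $[0,1]$ and support in $\{|z|<1\}$, and put $\varphi_j(x,z):=\phi_j(x)\chi(z)$.

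Next, choose a smooth function $u_j$ that is positive in the interior of $A_j$ and negative outside $A_j$, with $|u_j|\le1$ and $\int gu_j=0$. To obtain it, take any bounded smooth function with these signs, correct the integral by adding a positive bump inside or a negative bump outside, and rescale. With $c_0:=\frac14\min_Qg$, define
\[
f_j:=g+c_0\varphi_j+5^{-j}gu_j.
\]
This function has integral one, and $|f_j-g|\le g/2$. Wherever $\varphi_j\ne0$, it has the sign of $u_j$. Hence the two sets are as stated, and $d_{TV}(F_j,G)\ge\frac{c_0}2\int|\varphi_j|=:\varepsilon$, which does not depend on $j$.

The density $g+c_0\varphi_j$ is obtained from $g$ by moving mass within tiles, with $z$ fixed, and so by distances at most $\sqrt2\,5^{-j}$. The last term of $f_j$ changes the measure by at most $5^{-j}$ in total variation. The bound on $d_w$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
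We apply Proposition~\ref{prop:cost} with the following durations.
\begin{itemize}
\item For $d=3$, take $w_k=2^{k-j}$. Then $\tau(\Sigma_j)\le2+C\sum_k5^k2^{j-k}\le C5^j$.
\item For $d=4$, take $w_k=1/j$. Then $\tau(\Sigma_j)\le2+C(j+1)j^2\le Cj^3$.
\item For $d\ge5$, take $w_k=L/(k+2)^2$. Then
\[
\tau(\Sigma_j)\le2+CL^{-m}\sum_{k\ge-1}5^{-k(m-2)}(k+2)^{2m}.
\]
The series converges, so the right side is at most $2+\eta$ for a large fixed $L$.
\end{itemize}
In every case $\sum_kw_k$ is bounded in $j$, so a single dilation maps all the $A_j$ into $B$. It preserves $\tau$ and $d_{TV}$, and changes $d_w$ by at most a constant factor. Apply Proposition~\ref{prop:densities} to the density obtained from $g$ by the inverse dilation, and transport the result back. Then $\delta_j\le C5^{-j}$, and the stated bounds follow after discarding finitely many terms.
\end{proof}

The construction also shows that two features of Theorem~\ref{thm:diverge} are essential when $d=3$ or $4$. The first is the fixed ball. If the durations grow fast enough with $j$, Propositions~\ref{prop:cost} and~\ref{prop:densities} give a sequence satisfying (i) and (ii) with $\tau(\Sigma_j)\to2$.

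The second is the average over directions. Take $w_k=(k+2)^{-2}$, so that the domains are uniformly bounded and $|V|\le C5^{-k}(k+2)^2$ during stage $k$. By \eqref{eq:normal}, a direction outside the great circle $\Sph^1\times\{0\}$ has turning points only in the convex cap and in a finite set of stages, and their contributions do not depend on $j$. Thus $n_{\Sigma_j}(v)$ is eventually constant and finite for almost every $v$, although its mean diverges.

Finally, the lower bounds and the examples together settle the corresponding compactness question.

\begin{corollary}
Let $\Lambda>2$. The indicator functions of the smooth domains $A\subset B$ with $\tau(\partial A)\le\Lambda$ form a precompact subset of $L^1(\RR^d)$ if and only if $d\le4$.
\end{corollary}

\begin{proof}
For $|y|<r$ we have $\int|1_A(x+y)-1_A(x)|\,dx\le\lambda_d((\partial A)^r)$. If $d\le4$, this tends to zero uniformly as $r\to0$ by Theorem~\ref{thm:tube}, and the Kolmogorov--Riesz criterion applies.

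If $d\ge5$, take the domains $A_j$ above with $\eta=\Lambda-2$, before the dilation. The functions $\varphi_j$ are bounded by $1$ and have mean zero on ever smaller tiles, so $\int\varphi_jh\to0$ for every $h\in L^1(\RR^d)$. But $\int\varphi_j1_{A_j}$ is a positive constant. Hence no subsequence of $1_{A_j}$ converges in $L^1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For smooth excess domains in a fixed ball, the one-dimensional count of crossings extends up to dimension four as the mean number of turning points. It diverges at least as fast as the inverse L\'evy--Prokhorov distance up to dimension three, and at least logarithmically in dimension four. From dimension five on, it need not diverge.

Two questions remain open. The first is the optimal power of the logarithm for $d=4$, which we have only placed between $1$ and $3$. The second concerns $d\ge5$, where the total variation gap in Theorem~\ref{thm:examples} shrinks with $\eta$. We do not know whether, for excess domains in a fixed ball, the stronger condition $\tau(\Sigma_j)\to2$ upgrades weak convergence to total variation convergence.

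\end{document}
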